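\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\tsf}[1]{\textsf{#1}}
\newcommand{\Wel}{\text{Welfare}}
\newcommand{\Wopt}{\text{Welfare}^*_{\tsf{av}}}
\newcommand{\Lav}{L^{\tsf{av}}}
\newcommand{\Ld}{L^{\tsf{d}}}
\newcommand{\Lmax}{L^{\tsf{max}}}
\newcommand{\Lmin}{L^{\tsf{min}}}
\newcommand{\wmax}{w^{\tsf{max}}}
\newcommand{\bmax}{\beta_{\tsf{max}}}
\newcommand{\dmax}{\delta_{\tsf{max}}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\allowdisplaybreaks

\begin{document}
\title{A Short Analysis of Power Procurement and Demand Response with Quality-of-Usage Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained analysis of the \emph{welfare maximization algorithm} (\tsf{WMA}) of Huang, Walrand and Ramchandran. Their main theorem consists of a welfare bound and a bound on the users' deficit queues. We prove the welfare bound at full strength, with the same constant and for every finite horizon, by one averaging step and one telescoping sum. No optimal policy is constructed. The queue bound cannot be proved as stated: we show that it is false for every value $\gamma>1$ of the heterogeneity parameter. We prove it for $\gamma=1$, and with the same constant for $\gamma>1$ under a corrected heterogeneity condition. Without that condition, we give a per-user bound of the correct order and show that the quality-of-usage (QoU) requirement is still met.
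\end{abstract}

\section{Introduction}
A grid that relies on renewable energy needs demand that follows supply. Prices can achieve this, but consumers will accept them only with some assurance about the power they end up using. Huang, Walrand and Ramchandran \cite{hwr} formalized this assurance as a quality-of-usage (QoU) constraint, and designed the \emph{welfare maximization algorithm} (\tsf{WMA}) to meet it. In this paper, we simplify and correct the analysis of their algorithm.

Specifically, a utility company buys power in a day-ahead market and a real-time market, and announces one price to its $N$ users for each of the $T$ slots of a day. User $n$ consumes at most $\Lmax_n$ per slot and must consume at least $\Lav_n$ on average. \tsf{WMA} records each user's shortfall in a queue $Q_n$, and weighs welfare against these queues with a parameter $\eta>0$. The main result of \cite{hwr}, Theorem 2 there, asserts that under i.i.d.\ market prices,
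\begin{align}
\Wel^{\tsf{WMA}}_{\tsf{av}} &\geq \Wopt - C_1T/\eta, \label{eq:claim-w}\\
\sum_n Q_n(\tau) &\leq \dmax N\gamma^2\eta + T\sum_n \Lav_n \quad \forall\,\tau. \label{eq:claim-q}
\end{align}
Here $C_1=\frac{T}{2}\sum_n([\Lmax_n]^2+[\Lav_n]^2)$, $\dmax$ bounds the market prices, and $\gamma$ bounds the ratio of any two users' intended loads.

Bounds of this type have been proved in many earlier works. \cite{gnt} and \cite{neely-book} develop the drift-plus-penalty method, which compares the algorithm with a stationary randomized policy. \cite{hwr} follows this route, and adds a comparison with a dynamic program over the slots of a day. The simplest version of this route known to us is \cite[Sec.~II]{neely-simple}, which works with an optimal point in the closure of the convex set of attainable expectations. \cite{hn} compares with the dual function instead, and relates it to the optimum through Carath\'eodory's theorem and strong duality. However, all of these proofs (a) first show that the optimum over all policies equals the value of a static program, and (b) then use a solution of that program or of its dual.

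Our proof omits both steps. It follows a pattern known from dual descent methods: weak duality, followed by a telescoping bound on the complementary slackness term. \cite{ribeiro} uses this pattern for ergodic resource allocation, and \cite{calvo} for constrained reinforcement learning. The closest work is \cite{blm}, which bounds the hindsight optimum of a finite-horizon allocation problem by weak duality alone. We apply the pattern directly to policies that satisfy a long-run constraint, and treat a whole day as one step. On the queueing side, we use the threshold induction of \cite{ntd} and \cite{hwr}, but justify the threshold differently. Our contributions are the following:
\begin{itemize}
\item A proof of (\ref{eq:claim-w}) that needs no stationary policy, no convexification, no strong duality and no dynamic program. One more paragraph covers Markov prices.
\item A counterexample to (\ref{eq:claim-q}) for every $\gamma>1$. This half of the theorem therefore has no proof as stated.
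\item A proof of (\ref{eq:claim-q}) for $\gamma=1$, and more generally when the users' load \emph{reductions} are within a factor $\gamma^2$ of each other. It rests on one comparison between two actions, which also gives deficit bounds for arbitrary users.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:alg} recall the model and the algorithm. Section \ref{sec:analysis} proves the performance bounds, Section \ref{sec:counter} gives the counterexample, and Section \ref{sec:conclusion} concludes.

\section{System model}\label{sec:model}
The model is that of \cite{hwr}. Days are indexed by $k\geq0$ and slots by $t=0,\dots,T-1$. Day $k$ starts at time $t_k=kT$.

\subsection{Power procurement model}
Just before day $k$, the company observes the market state $S(k)$, which lists the day-ahead prices $\beta(k,t)\in[0,\bmax]$ and the means $\bar\alpha(k,t)$ of the real-time prices $\alpha(k,t)\in[0,\alpha_{\tsf{max}}]$. We set $\dmax=\max[\alpha_{\tsf{max}},\bmax]$. The state takes finitely many values. Except in Theorem \ref{thm:markov}, it has a fixed law $\pi$ and is independent of the earlier days.

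The company then chooses an \emph{action} $x(k)=(\bv{p}(k),\bv{B}(k))$. Here $\bv{p}(k)$ is a vector of selling prices from a compact set $\mathcal{P}\subseteq[0,p_{\tsf{max}}]^T$, and $B(k,t)\geq0$ is the base-power bought for slot $t$. In that slot the company also receives renewable power $X(k,t)\in[0,x_{\tsf{max}}]$, and it buys whatever is still missing at the real-time price.

\subsection{User demand model}
User $n$ has an increasing continuous utility $U_n(\cdot,t)$ and a zero-mean consumption noise $w_n(k,t)\leq\wmax_n$. Let $D_n=\Lmax_n-\wmax_n$. At price $p$, the \emph{intended} load $\Ld_n(p,t)$ is the smallest maximizer of
\[
\E\big[U_n(L+w_n(k,t),t)\big]-pL,\qquad \Lmin_n(t)\leq L\leq D_n.
\]
The actual load is $L_n(k,t)=\Ld_n(p(k,t),t)+w_n(k,t)$, and is assumed to be at least $\Lmin_n(t)\geq0$. The QoU requirement is
\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E[R_n(k)]\geq0\quad\forall\,n, \label{eq:qou}
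\end{equation}
where $R_n(k)\triangleq\sum_t[L_n(k,t)-\Lav_n]$ is the \emph{surplus} of user $n$ on day $k$. The targets satisfy
\begin{equation}
\Lav_n>\max_t\Lmin_n(t),\quad \sigma_n\triangleq D_n-\wmax_n-\Lav_n\geq0. \label{eq:slack}
\end{equation}
Thus $L_n(k,t)$ and $\Lav_n$ both lie in $[0,\Lmax_n]$. The heterogeneity condition of \cite{hwr} is that, at every feasible price,
\begin{equation}
\Ld_n(p,t)\leq\gamma\Ld_m(p,t)\quad\forall\,n,m,t. \label{eq:hetero}
\end{equation}

The argument for (\ref{eq:claim-q}) in \cite{hwr} also takes for granted that posting the price zero makes every user plan $D_n$, and hence consume at least $\Lav_n$. We make this explicit. It is not used for the welfare bound.
\begin{assumption}\label{as:full}
We have $|w_n(k,t)|\leq\wmax_n$, and some $\bv{p}^0\in\mathcal{P}$ gives $\Ld_n(p^0(t),t)=D_n$ for all $n,t$.\footnote{The second condition holds if $\bv{0}\in\mathcal{P}$ and the utilities are strictly increasing. Utilities that become flat, such as the off-peak utility simulated in \cite{hwr}, are covered by the welfare bound only.} $\Diamond$
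\end{assumption}

\subsection{Utility company objective}
With $L(k,t)=\sum_nL_n(k,t)$, the cost and the welfare are
\begin{align*}
\text{Cost}(k,t)&=\beta(k,t)B(k,t)\\
&\quad+\alpha(k,t)\big[L(k,t)-B(k,t)-X(k,t)\big]^+,\\
\Wel(k)&=\sum_t\Big[\sum_nU_n(L_n(k,t),t)-\text{Cost}(k,t)\Big].
\end{align*}
A policy chooses $x(k)$ from the information $\mathcal{H}_k$, which consists of the earlier days, $S(k)$, and any private randomization. The renewable power and the noise of day $k$ have continuous distributions that do not depend on $k$, and they are independent of each other and of $\mathcal{H}_k$. Given these variables and $\mathcal{H}_k$, the price $\alpha(k,t)$ has mean $\bar\alpha(k,t)$. Hence there are functions $W$ and $\bv{r}$, the same for all policies, such that
\begin{equation}
\begin{split}
\E[\Wel(k)\mid\mathcal{H}_k]&=W(x(k),S(k)),\\
\E[\bv{R}(k)\mid\mathcal{H}_k]&=\bv{r}(x(k)).
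\end{split}\label{eq:means}
\end{equation}
Explicitly, $r_n(\bv{p},\bv{B})=\sum_t[\Ld_n(p(t),t)-\Lav_n]$. The average welfare of a policy $\Pi$ is
\[
\Wel^{\Pi}_{\tsf{av}}=\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\big[\Wel^{\Pi}(k)\big],
\]
and $\Wopt$ is its supremum over the policies satisfying (\ref{eq:qou}).

\section{Algorithm design}\label{sec:alg}
This section restates \tsf{WMA} as one maximization per day, and records the two sample-path inequalities that we need.

\subsection{Optimal base-power procurement}
Fix a slot with total intended load $\Ld$, and let $F_Z$ be the c.d.f.\ of $Z=X-\sum_nw_n$. The expected cost $\beta B+\bar\alpha\,\E[\Ld-B-Z]^+$ is convex in $B$, with derivative $\beta-\bar\alpha F_Z(\Ld-B)$. It is therefore minimized over $B\geq0$ by
\begin{equation}
B^*=\begin{cases}0,&\text{if }\bar\alpha<\beta,\\ [\Ld-z]^+\text{ with }\bar\alpha F_Z(z)=\beta,&\text{otherwise.}\end{cases}\label{eq:base}
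\end{equation}
This is the procurement rule of \cite{hwr}. We will not need the value of the minimum.

\subsection{The Lyapunov approach}
The deficit queues start from $Q_n(0)=0$ and follow
\begin{equation}
Q_n(t_k+t+1)=[Q_n(t_k+t)-L_n(k,t)]^++\Lav_n. \label{eq:queue}
\end{equation}
Let $V(\tau)=\frac12\sum_nQ_n(\tau)^2$. As in the multi-slot analysis of \cite{gnt}, we square the queues once per day. This produces the constant of (\ref{eq:claim-w}) in a single step.

\begin{lemma}\label{lem:drift}
Under any policy, on every sample path,
\[
\bv{Q}(t_k)\cdot\bv{R}(k)\leq C_1T+V(t_k)-V(t_{k+1}).\quad\Diamond
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

\underline{\tsf{Welfare Maximization Algorithm (WMA)} \cite{hwr}:}
\begin{itemize}
\item \textbf{Before day $k$:} Observe $S(k)$ and $\bv{Q}(t_k)$. With the base-power set by (\ref{eq:base}), choose $\bv{p}(k)\in\mathcal{P}$ to maximize the \emph{score}\footnote{This is the objective (23) of \cite{hwr}, summed over the slots, minus the term $T\sum_nQ_n(t_k)\Lav_n$, which does not depend on the action. As there, the definition presupposes that a maximizer exists. Ties may be broken by any measurable rule.}
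\[
\eta W(x,S(k))+\bv{Q}(t_k)\cdot\bv{r}(x).
\]
\item \textbf{During day $k$:} Buy any missing power in real time, and update the queues by (\ref{eq:queue}). $\Diamond$
\end{itemize}

The base-power enters the score only through the expected cost, which (\ref{eq:base}) minimizes. So \tsf{WMA} maximizes the score over \emph{all} actions. Its score on day $k$ is $g(\bv{Q}(t_k),S(k))$, where
\begin{equation}
g(\bv{q},s)\triangleq\sup_x\big\{\eta W(x,s)+\bv{q}\cdot\bv{r}(x)\big\}. \label{eq:g}
\end{equation}

To control the queues, we define the \emph{curtailment} of user $n$ under a price vector $\bv{p}$ as
\[
c_n(\bv{p})\triangleq\sum_t\big[D_n-\Ld_n(p(t),t)\big]\in[0,TD_n].
\]
\begin{lemma}\label{lem:curtail}
Under Assumption \ref{as:full}, \tsf{WMA} satisfies, for all $k$,
\[
\sum_nQ_n(t_k)\,c_n(\bv{p}(k))\leq\eta\bmax\sum_nc_n(\bv{p}(k)).\quad\Diamond
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix B.
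\end{IEEEproof}
The right-hand side is at most $\eta A$, where $A\triangleq\bmax T\sum_nD_n$.

\section{Performance Analysis}\label{sec:analysis}
We begin with the optimal welfare. We do not need to characterize it, because the following form of weak duality is enough. Write $\bar g(\bv{q})=\sum_s\pi_s\,g(\bv{q},s)$.

\begin{theorem}\label{thm:dual}
For every $\bv{q}\geq\bv{0}$, we have $\bar g(\bv{q})\geq\eta\Wopt$. $\Diamond$
\end{theorem}
\begin{IEEEproof}
Let $\Pi$ satisfy (\ref{eq:qou}). By (\ref{eq:means}) and (\ref{eq:g}), for every day $j$,
\[
\E[g(\bv{q},S(j))]\geq\eta\,\E\big[\Wel^\Pi(j)\big]+\bv{q}\cdot\E\big[\bv{R}^\Pi(j)\big].
\]
Average over $j<J$ and take the $\liminf$ as $J\to\infty$. The left side gives $\bar g(\bv{q})$. By (\ref{eq:qou}), the right side gives at least $\eta\Wel^\Pi_{\tsf{av}}$. Now take the supremum over $\Pi$.
\end{IEEEproof}

Our main result is the following.

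\begin{theorem}\label{thm:main} (Performance under i.i.d.\ prices)

(a) For every $K\geq1$, \tsf{WMA} satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E[\Wel(k)]\geq\Wopt-\frac{C_1T}{\eta}.
\]
Under Assumption \ref{as:full}, the following hold on every sample path.

(b) Suppose that, for some $\kappa\geq1$,
\begin{equation}
c_n(\bv{p})\leq\kappa\,c_m(\bv{p})\quad\forall\,n,m,\ \bv{p}\in\mathcal{P}. \label{eq:kappa}
\end{equation}
Then $\sum_nQ_n(\tau)\leq\bmax N\kappa\eta+T\sum_n\Lav_n$ for all $\tau$.

(c) If $\sigma_n>0$, then $Q_n(\tau)\leq\eta A/\sigma_n+T\Lav_n$ for all $\tau$.

(d) In all cases, $\sum_{k<K}R_n(k)\geq-\sqrt{2K(C_1T+\eta A)}$ for all $n$ and $K$. Hence \tsf{WMA} meets the QoU requirement (\ref{eq:qou}). $\Diamond$
\end{theorem}

Part (a) contains (\ref{eq:claim-w}). Since $\bmax\leq\dmax$, part (b) gives (\ref{eq:claim-q}) whenever (\ref{eq:kappa}) holds with $\kappa=\gamma^2$. This is automatic for $\gamma=1$: all users then plan the same load at every price, including $\bv{p}^0$, so their curtailments are equal. For $\gamma>1$, Section \ref{sec:counter} shows that (\ref{eq:claim-q}) can fail, and parts (c) and (d) take its place.

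We prove the queueing bounds first, then the welfare bound.

\begin{IEEEproof} (Theorem \ref{thm:main}, parts (b)--(d))
Write $c_n=c_n(\bv{p}(k))$. If $c_n\leq\sigma_n$, then $L_n(k,t)\geq D_n-\sigma_n-\wmax_n=\Lav_n$ throughout day $k$. For $k\geq1$ we also have $Q_n\geq\Lav_n$ throughout the day, so by (\ref{eq:queue}) the queue $Q_n$ does not increase in any slot.

Suppose that a set $I$ of users and a threshold $M\geq0$ satisfy, on every day $k$,
\begin{equation}
\sum_{n\in I}Q_n(t_k)>M\ \Longrightarrow\ c_n\leq\sigma_n\ \ \forall\,n\in I. \label{eq:threshold}
\end{equation}
The sum $\sum_{n\in I}Q_n$ starts at zero. It does not grow on a day that it begins above $M$, and it grows by at most $T\sum_{n\in I}\Lav_n$ on any other day. So it never exceeds $M+T\sum_{n\in I}\Lav_n$.

(b) Let $I$ contain all users, let $M=\bmax N\kappa\eta$, and let $c=\min_nc_n$. Lemma \ref{lem:curtail} and (\ref{eq:kappa}) give $c\sum_nQ_n(t_k)\leq cM$. If $\sum_nQ_n(t_k)>M$, then $c=0$, so every $c_n=0$ by (\ref{eq:kappa}). Thus (\ref{eq:threshold}) holds.

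(c) Lemma \ref{lem:curtail} gives $Q_n(t_k)c_n\leq\eta A$. Thus (\ref{eq:threshold}) holds with $I=\{n\}$ and $M=\eta A/\sigma_n$.

(d) We have $R_n(k)\geq T\sigma_n-c_n\geq-c_n$, so Lemmas \ref{lem:drift} and \ref{lem:curtail} give $V(t_{k+1})-V(t_k)\leq C_1T+\eta A$. Hence $Q_n(t_K)^2\leq2K(C_1T+\eta A)$. Finally, (\ref{eq:queue}) implies $\sum_{k<K}R_n(k)\geq-Q_n(t_K)$.
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:main}, part (a))
\tsf{WMA} attains the supremum in (\ref{eq:g}), so by (\ref{eq:means}),
\[
\eta\,\E[\Wel(k)]=\E\big[g(\bv{Q}(t_k),S(k))\big]-\E\big[\bv{Q}(t_k)\cdot\bv{R}(k)\big].
\]
Sum over $k<K$ and apply Lemma \ref{lem:drift}. Since $V(0)=0$ and $V(t_K)\geq0$, we obtain
\begin{equation}
\eta\sum_{k<K}\E[\Wel(k)]\geq\sum_{k<K}\E\big[g(\bv{Q}(t_k),S(k))\big]-KC_1T. \label{eq:sum}
\end{equation}
As $S(k)$ is independent of $\bv{Q}(t_k)$, each term of the last sum equals $\E[\bar g(\bv{Q}(t_k))]$. By Theorem \ref{thm:dual}, this is at least $\eta\Wopt$. Dividing by $\eta K$ finishes the proof.
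\end{IEEEproof}

Independence of the market states was needed only in the last step. The same proof therefore gives the welfare bound of \cite[Theorem 3]{hwr}, with an explicit constant and without the renewal cycles of \cite{hn}.

\begin{theorem}\label{thm:markov} (Performance under Markov prices)
Let $S(k)$ be an exogenous, irreducible and aperiodic finite Markov chain, with transition matrix $P$ and stationary law $\pi$. Put $\rho_m=\max_s\sum_{s'}|P^m(s,s')-\pi_{s'}|$ and $\Theta=\sum_{m\geq1}\rho_m$, which is finite because $\rho_m$ decays geometrically. Then
\[
\Wel^{\tsf{WMA}}_{\tsf{av}}\geq\Wopt-(1+2\Theta)C_1T/\eta,
\]
and parts (b)--(d) of Theorem \ref{thm:main} hold unchanged. $\Diamond$
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix C.
\end{IEEEproof}

\section{Counterexample}\label{sec:counter}
The argument for (\ref{eq:claim-q}) in \cite[eqs.~(37)--(38)]{hwr} shows that $\sum_nQ_n\Ld_n-\eta\,\E[\text{Cost}]$ is positive when the queues are large. It then concludes that this quantity increases with each load, which does not follow. Under a common price, giving a little more power to a user with a long queue may require giving much more to a user with a short one. Condition (\ref{eq:hetero}) does not rule this out.

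\begin{theorem}\label{thm:counter}
Let $\gamma>1$, $T\geq1$ and $0<\omega\leq\frac14\min[1,\gamma-1]$. There is a system satisfying all assumptions of Section \ref{sec:model}, with $N=2$, $\dmax=2$, $\Lav_1+\Lav_2\leq2$ and $\sigma_1=\omega$, in which for every $\eta\geq1$ and on every sample path, \tsf{WMA} has
\[
\sup_kQ_1(t_k)>\frac{(\gamma-1)\eta}{8\omega}.\quad\Diamond
\]
\end{theorem}

\begin{IEEEproof}
All slots are alike. Let $\alpha=\beta=2$ and $\mathcal{P}=[0,1]^T$. Let $X$ be uniform on $[0,1]$ and each $w_n$ uniform on $[-\omega,\omega]$, all independent. Both users have $\Lmin_n=\frac14$ and the utility $U(L)=\min[2L,\,L+1-\omega]$. Set
\[
D_1=1+4\omega,\quad \Lav_1=1+2\omega,\quad D_2=\gamma,\quad \Lav_2=\tfrac12.
\]
Then (\ref{eq:slack}) holds, with $\sigma_1=\omega$.

The function $\E[U(L+w_n)]$ has slope greater than $1$ for $L<1$, and slope $1$ for $L\geq1$. So the intended loads are $(D_1,D_2)$ at any price $p<1$, and $(1,1)$ at $p=1$. They all lie in $[1,\gamma]$. Thus (\ref{eq:hetero}) and Assumption \ref{as:full} hold, and every actual load is at least $\frac34$. It follows from (\ref{eq:queue}) that $Q_2\leq\frac12$ at all times.

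The cost of a slot is at least $2(L-X)$. Since $L\geq\frac32>X$, equality holds for $B=0$. Thus each unit of intended load above $1$ adds $1$ to the expected utility and $2$ to the minimum expected cost. Lowering the price of a slot from $1$ to any $p<1$ therefore changes the score by
\[
4\omega(Q_1-\eta)+(\gamma-1)(Q_2-\eta)<4\omega Q_1-\tfrac12(\gamma-1)\eta,
\]
where the queues are taken at time $t_k$. As long as $Q_1(t_k)\leq(\gamma-1)\eta/(8\omega)$, this change is negative, and \tsf{WMA} posts the price $1$ all day. User $1$ then consumes at most $1+\omega$ per slot, so $Q_1$ grows by at least $\omega$ per slot. It must eventually pass the stated level.
\end{IEEEproof}

In this system the right-hand side of (\ref{eq:claim-q}) is at most $4\gamma^2\eta+2T$, whatever the value of $\omega$. Letting $\omega\to0$ shows that no constant multiple of (\ref{eq:claim-q}) is valid. For instance, with $\gamma=2$, $T=24$, $\eta=20$ and $\omega=10^{-3}$, the claimed bound is at most $368$, while $Q_1$ exceeds $2500$. The example also shows that, for fixed $\gamma$ and $T$, the order $\eta/\sigma_n$ in Theorem \ref{thm:main}(c) cannot be improved.

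\section{Conclusion}\label{sec:conclusion}
In this paper, we derived the welfare guarantee of \tsf{WMA} from weak duality and a one-day queue inequality, with the original constant. We showed that the original deficit bound holds for homogeneous users and can fail for every $\gamma>1$. It is restored when heterogeneity is measured by the users' load reductions. Even without such a condition, \tsf{WMA} meets the QoU requirement, and every user with positive slack has an $O(\eta)$ deficit.

\section*{Appendix A -- Proof of Lemma \ref{lem:drift}}
\begin{IEEEproof}
Fix $n$, and write $q=Q_n(t_k)$, $q'=Q_n(t_{k+1})$ and $R=R_n(k)$. If the bracket in (\ref{eq:queue}) is never negative during day $k$, then $q'=q-R$. Otherwise the queue is reset to $\Lav_n$ in some slot and gains at most $\Lav_n$ in each later slot, so $q'\leq T\Lav_n$. In both cases, using $|R|\leq T\Lmax_n$,
\begin{align*}
(q')^2&\leq(q-R)^2+(T\Lav_n)^2\\
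&\leq q^2-2qR+T^2\big([\Lmax_n]^2+[\Lav_n]^2\big).
\end{align*}
Sum over $n$ and divide by $2$.
\end{IEEEproof}

\section*{Appendix B -- Proof of Lemma \ref{lem:curtail}}
\begin{IEEEproof}
Write $c_n=c_n(\bv{p}(k))$, and modify the action of \tsf{WMA} as follows. Post the prices $\bv{p}^0$, and raise the base-power of each slot by the resulting increase in total intended load. For every outcome of the noise, the real-time purchases are unchanged and no utility decreases. The day-ahead bill grows by at most $\bmax\sum_nc_n$, and $r_n$ grows by $c_n$. So the score grows by at least $\sum_nQ_n(t_k)c_n-\eta\bmax\sum_nc_n$. Since \tsf{WMA} maximizes the score over all actions, this quantity is at most zero.
\end{IEEEproof}

\section*{Appendix C -- Proof of Theorem \ref{thm:markov}}
We charge each day's change in the queues to a mixing coefficient. This is an elementary form of the Poisson equation technique of stochastic approximation \cite{bmp}.

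\begin{IEEEproof}
The proofs of parts (b)--(d) and of (\ref{eq:sum}) do not involve the law of the market states. The proof of Theorem \ref{thm:dual} needs only that the law of $S(j)$ tends to $\pi$. It remains to estimate the terms of (\ref{eq:sum}). Write
\[
g(\bv{Q}(t_k),s)=g(\bv{0},s)+\sum_{i<k}d_i(s),
\]
where $d_i(s)=g(\bv{Q}(t_{i+1}),s)-g(\bv{Q}(t_i),s)$. Both $|Q_n(t_{i+1})-Q_n(t_i)|$ and $|r_n(x)|$ are at most $T\Lmax_n$, so (\ref{eq:g}) gives $|d_i(s)|\leq2C_1T$. The function $d_i$ is determined by days $0,\dots,i$. Given those days, $S(k)$ has law $P^{k-i}(S(i),\cdot)$. Therefore
\[
\E[d_i(S(k))]\geq\E\Big[\sum_s\pi_sd_i(s)\Big]-2C_1T\rho_{k-i}.
\]
Also, $\E[g(\bv{0},S(k))]\to\bar g(\bv{0})$ as $k\to\infty$. Summing over $i<k$ and applying Theorem \ref{thm:dual}, we get
\begin{align*}
\E\big[g(\bv{Q}(t_k),S(k))\big]&\geq\E[\bar g(\bv{Q}(t_k))]-2C_1T\Theta-o(1)\\
&\geq\eta\Wopt-2C_1T\Theta-o(1).
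\end{align*}
Insert this in (\ref{eq:sum}), divide by $\eta K$, and let $K\to\infty$.
\end{IEEEproof}

\begin{thebibliography}{10}
\bibitem{hwr} L. Huang, J. Walrand, and K. Ramchandran. Optimal power procurement and demand response with quality-of-usage guarantees. arXiv:1112.0623, 2011.

\bibitem{gnt} L. Georgiadis, M. J. Neely, and L. Tassiulas. Resource allocation and cross-layer control in wireless networks. \emph{Foundations and Trends in Networking}, 1(1):1--144, 2006.

\bibitem{neely-book} M. J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{neely-simple} M. J. Neely. A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791, 2014.

\bibitem{hn} L. Huang and M. J. Neely. Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics. arXiv:1008.0200, 2010.

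\bibitem{ribeiro} A. Ribeiro. Ergodic stochastic optimization algorithms for wireless communication and networking. \emph{IEEE Transactions on Signal Processing}, 58(12):6369--6386, 2010.

\bibitem{calvo} M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro. State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards. arXiv:2102.11941, 2021.

\bibitem{blm} S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1), 2023. arXiv:2011.10124.

\bibitem{ntd} M. J. Neely, A. Saber Tehrani, and A. G. Dimakis. Efficient algorithms for renewable energy allocation to delay tolerant consumers. arXiv:1006.4649, 2010.

\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\end{thebibliography}

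\end{document}
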